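# A Short Proof of Bertsekas's Error Bound for Convex and Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas bounded the optimal dual value of an inequality-constrained program in terms of a feasible point and an infeasible point of lower cost. His proof is geometric and works with the convex hull of a set of constraint-cost pairs. We obtain the same bound, under the same assumptions, from a single inequality: the dual function is at most a weighted average of the Lagrangian at the two given points. The same weights give his bound on the convexified optimal value and, for convex programs, his bound on the optimal primal value.

**Keywords:** Lagrangian duality, error bounds, nonconvex programming, Slater condition

## 1. Introduction

Let $X$ be a nonempty subset of $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_r):\mathbb R^n\to\mathbb R^r$ be arbitrary functions. This note concerns the program

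$$
\text{minimize } f(x)\quad\text{subject to } x\in X,\ \ g(x)\le 0. \tag{1}
$$

Vector inequalities are componentwise, and $\mu'z$ is the inner product of $\mu$ and $z$. We write $f^*$ for the optimal value of (1). The Lagrangian, the dual function, and the optimal dual value are

$$
L(x,\mu)=f(x)+\mu'g(x),\qquad q(\mu)=\inf_{x\in X}L(x,\mu),\qquad q^*=\sup_{\mu\ge0}q(\mu). \tag{2}
$$

The value $-\infty$ is allowed for $f^*$, $q(\mu)$, and $q^*$. Our standing hypothesis is that of Bertsekas [1].

**Assumption 1.** Points $x_F,x_I\in X$ are given with the following properties:

(a) $g(x_F)\le0$.

(b) Some component of $g(x_I)$ is positive, and $f(x_I)<f(x_F)$.

Define

$$
\Gamma=\inf\{\gamma\ge0\mid g(x_I)+\gamma g(x_F)\le0\}. \tag{3}
$$

If the set in (3) is empty, we put $\Gamma=\infty$ and read $\Gamma/(\Gamma+1)$ as $1$. The Slater condition, that $g_j(x_F)<0$ for every $j$, makes $\Gamma$ finite, but we do not assume it. The main result of [1] is the following.

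**Proposition 1** (Bertsekas). *If Assumption 1 holds, then*

$$
\frac{q^*-f(x_I)}{f(x_F)-f(x_I)}\le\frac{\Gamma}{\Gamma+1}. \tag{4}
$$

The idea of our proof is to give $x_F$ the weight $\Gamma/(\Gamma+1)$ and $x_I$ the remaining weight. The constraints then hold on average. Consequently, for every $\mu\ge0$, the average of the two Lagrangian values is at most the average of the two costs. The infimum $q(\mu)$ cannot exceed an average of values of $L(\cdot,\mu)$, and (4) follows. We average function values rather than points, so no convexity is needed.

Bertsekas also gives a stronger form of (4). Let

$$
A=\{(z,w)\in\mathbb R^r\times\mathbb R\mid g(x)\le z\text{ and }f(x)\le w\text{ for some }x\in X\},
$$

and let

$$
\tilde f=\inf\{w\mid(0,w)\in\operatorname{Conv}(A)\}
$$

be the convexified optimal value.¹ Then, under Assumption 1,

$$
\frac{\tilde f-f(x_I)}{f(x_F)-f(x_I)}\le\frac{\Gamma}{\Gamma+1}. \tag{5}
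$$

We prove this as well, although our proof of Proposition 1 makes no use of $A$ or $\tilde f$. For convex programs, the bound extends to the primal value, whether or not there is a duality gap.

**Proposition 2** (Bertsekas). *Suppose that Assumption 1 holds, that $X$ is convex, and that $f,g_1,\dots,g_r$ are convex on $X$. Then*

$$
\frac{f^*-f(x_I)}{f(x_F)-f(x_I)}\le\frac{\Gamma}{\Gamma+1}. \tag{6}
$$

Section 2 compares our argument with earlier ones. Section 3 contains the proofs, which use only the definitions above.

## 2. Relations to earlier proofs

The only earlier proof of Proposition 1 known to us is the one in [1, Section 3]. It has five steps:

1. The point $(0,\tilde f)$ is placed in the closure of $\operatorname{Conv}(A)$.
2. The inequality $q(\mu)\le w+\mu'z$ is established on $\operatorname{Conv}(A)$ by averaging and is extended to the closure. This gives $q^*\le\tilde f$.
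3. A slack vector is added to $g(x_I)$ to make it a multiple of $g(x_F)$. This moves the problem into a plane.
4. In that plane, a segment is intersected with the vertical axis, and the height of the intersection is found by triangle geometry.
5. That height is compared with $\tilde f$, and an infimum over $\gamma$ is taken.

Proposition 2 is then deduced from the convexity of $A$ for convex programs, which identifies $\tilde f$ with $f^*$.

Thus an averaging inequality already occurs in step 2, where it is applied to an unspecified point of $\operatorname{Conv}(A)$. Our observation is that, when applied to $x_I$ and $x_F$ with the weights determined by $\Gamma$, this inequality is itself the desired bound. The convex hull, its closure, the intermediate value $\tilde f$, and the planar construction can all be dropped from the proof of Proposition 1.

The ingredients are classical, and we claim only the shortcut. The fact that a mixture of points which is feasible on average bounds the dual value is the elementary half of the equivalence between dualization and convexification; see Magnanti, Shapiro, and Wagner [2]. In the convex case, restoring feasibility by moving toward a Slater point is the standard argument for Robinson's error bound [4], and our proof of Proposition 2 uses that device. A relative bound on the distance to a convex feasible set, due to Mangasarian [3], is recovered in [1] from Proposition 2 with $f(x)=\|x_I-x\|$.

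The paper [1] also characterizes Hoffman-like bounds through the boundedness of Lagrange multipliers. That result is independent of Propositions 1 and 2, and we do not treat it here.

## 3. Proofs of Propositions 1 and 2

Put $t=\Gamma/(\Gamma+1)\in[0,1]$, and form the averages

$$
\bar g=(1-t)g(x_I)+t\,g(x_F),\qquad \bar f=(1-t)f(x_I)+t\,f(x_F).
$$

We have $\bar g\le0$. Indeed, if $\Gamma=\infty$, then $\bar g=g(x_F)$. Otherwise the set in (3) is nonempty and closed, so it contains $\Gamma$, and $\bar g=\big(g(x_I)+\Gamma g(x_F)\big)/(\Gamma+1)\le0$.

Since $f(x_F)>f(x_I)$, the bounds (4), (5), and (6) are rearrangements of $q^*\le\bar f$, $\tilde f\le\bar f$, and $f^*\le\bar f$, respectively.

**Proof of Proposition 1.** For every $\mu\ge0$,

$$
q(\mu)\ \le\ (1-t)L(x_I,\mu)+t\,L(x_F,\mu)\ =\ \bar f+\mu'\bar g\ \le\ \bar f .
$$

Hence $q^*\le\bar f$. $\square$

**Proof of (5).** Since $\bar g\le0$, the points $\big(g(x_I)-\bar g,\ f(x_I)\big)$ and $\big(g(x_F)-\bar g,\ f(x_F)\big)$ lie in $A$. Their average with weights $1-t$ and $t$ is $(0,\bar f)$. Hence $\tilde f\le\bar f$. $\square$

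**Proof of Proposition 2.** By convexity, the point $\bar x=(1-t)x_I+t\,x_F$ lies in $X$ and satisfies $g(\bar x)\le\bar g\le0$ and $f(\bar x)\le\bar f$. Hence $f^*\le\bar f$. $\square$

## Note

1. In [1], the infimum defining $\tilde f$ is written over $(z,w)\in\operatorname{Conv}(A)$, but the argument there uses the restriction $z=0$, which we have made explicit. Removing the restriction cannot increase the infimum, so our proof of (5) covers both readings.
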